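# Spectral Learning of Arbitrary Product Mixtures over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a polynomial-time algorithm needs to learn a mixture of $k$ product distributions on $[\ell]^d$ in total variation, when the alphabet size $\ell$ is large and the components are arbitrary. With unlimited time, $\tilde O(\ell)$ samples suffice. Efficient algorithms match this for $d=2$, but applying them to a flattening of the probability tensor costs $\tilde O(\ell^{\lceil d/2\rceil})$ samples.

For fixed $k$ and $d$, we give an efficient algorithm that uses $\tilde O(\ell^{\min\{d,r(k)\}/2})$ samples, and we show that this exponent is optimal under the noisy XOR conjecture. Here $r(k)$ is the largest $r$ for which a mixture of $k$ products can be $(r-1)$-wise independent without being $r$-wise independent. We prove unconditionally that $r(k)=\Theta(k^{2/3})$, where the previous bounds were $\Omega(\sqrt k)$ and $O(k)$. This also raises the statistical query lower bound for binary product mixtures from $d^{\Omega(\sqrt k)}$ to $d^{\Omega(k^{2/3})}$.

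## 1 Introduction

This paper determines the sample cost of efficiently learning a mixture of product distributions over a large alphabet. The model is also known as the latent class model, the multi-view model, or a probability tensor of low nonnegative rank. It describes records with a few fields, such as a user, an item and a location, each of which takes very many values.

Formally, a hidden variable takes one of $k$ values, and given this value the observations $X_1,\dots,X_d\in[\ell]$ are independent. There are about $kd\ell$ parameters. A minimum distance estimate over a net therefore learns the distribution from $\tilde O(kd\ell/\varepsilon^2)$ samples [6], but it takes time exponential in $\ell$.

Spectral methods are the usual efficient alternative. For $d=2$ they achieve nearly linear sample complexity with no assumptions. For $d\ge3$ they typically need rank conditions, which make each coordinate's structure visible in pairwise statistics. Without such conditions, structure can hide in higher-order statistics, which are expensive to estimate.

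We find how high this order can be and show that it governs the sample complexity. There are three main ideas. The first, *Collision Compression*, compresses one coordinate while preserving its dependence on $\rho-1$ others, using about $\ell^{\rho/2}$ samples. The second, *Repeated Refinement*, feeds compressed coordinates back in as side information at no cost in $\ell$. The third, *Short Interactions*, shows that nonnegative mixing weights force any remaining dependence to appear among $O(k^{2/3})$ coordinates. We also show that this last bound is tight.

The resulting sample complexity is $\ell^{\Theta(\min\{d,k^{2/3}\})}$. Under the noisy XOR conjecture, nearly linear sample complexity is efficiently achievable exactly when $k\le3$ or $d\le2$.

### 1.1 Related Work

Low-rank probability matrices, the case $d=2$, are learned efficiently from nearly linearly many samples in [12, 13, 5]. Vandermeulen and Ledent [19] give statistical guarantees for multi-view densities with more coordinates, without a polynomial-time algorithm that attains them. The algorithms of [1, 14] need rank conditions, and [17] treats identically distributed coordinates. The algorithm of [8] allows arbitrary components over a fixed alphabet.

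The closest work is that of Chen and Moitra [4]. They construct mixtures of $k$ binary products that match the uniform distribution on moments up to order $\Omega(\sqrt k)$, and deduce a $d^{\Omega(\sqrt k)}$ statistical query lower bound. They also show that moments of order $O(k)$ determine a mixture. To our knowledge, these were the best bounds on the growth of $r(k)$.

Several of our tools are adapted from earlier work. Zhang, Song, Chen and Chaudhuri [20] project co-occurrence tensors onto a product of per-coordinate spaces,  which they obtain from pairwise statistics under rank conditions. We use such a product projection, with spaces obtained by partition refinement as in weak regularity [10]. Our collision matrix is a version of the unfolding estimator for tensor completion [16], combined with the symbol splitting of [7]. The link between tensor estimation and random XOR is due to [2]. Lemma 3 is a multilinear analogue of a special case of Green's hyperplane restriction theorem [11].

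## 2 The Model

**Probabilistic Model.** We observe independent samples of $X=(X_1,\dots,X_d)$ from
$$P=\sum_{h=1}^k\pi_h\,p_{h,1}\otimes\cdots\otimes p_{h,d},$$
where $\pi$ is any distribution on $[k]$ and the $p_{h,i}$ are any distributions on $[\ell]$. Let $q_i$ be the law of $X_i$, and write $p(v)=\sum_a p(a)v(a)$. The goal is to output an efficiently samplable distribution within total variation distance $\varepsilon$ of $P$. We take $k,d,\ell\ge2$ and treat $k$ and $d$ as constants unless stated otherwise.

**Partitions and Projections.** A partition of the $i$-th alphabet defines a Markov kernel $\Pi_i$, which resamples a symbol from $q_i$ conditioned on its cell. On cells of mass zero we use the uniform distribution. A function $v:[\ell]\to[-1,1]$ is *residual* if $\sum_{a\in C}q_i(a)v(a)=0$ for every cell $C$. Refining the partition shrinks the set of residual functions.

**Pure Interactions.** Let $a_1,\dots,a_r$ be real functions on a finite probability space, and put $a_S=\prod_{i\in S}a_i$. They form a *pure interaction of order $r$* if
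$$\mathbb E\,a_S=0\ \text{ for all }\ \emptyset\ne S\subsetneq[r],\qquad \mathbb E\,a_{[r]}\ne0 .$$
Let $r(k)$ be the largest order attained on at most $k$ points. Replacing two of the functions by their product shows that every smaller order is attained too. Throughout,
$$\rho=\min\{d,r(k)\}.$$

**Background on Noisy XOR.** Let $\sigma\in\{\pm1\}^n$ be a uniformly random secret. A sample of $r$-XOR with bias $\theta$ consists of a uniform tuple $(j_1,\dots,j_r)\in[n]^r$ and a label in $\{\pm1\}$ with mean $\theta\sigma_{j_1}\cdots\sigma_{j_r}$. For $r\ge3$ and fixed $\theta\in(0,1)$, known polynomial-time algorithms need about $n^{r/2}$ samples to distinguish these labels from random ones. Statistical query and sum-of-squares lower bounds support this threshold [9, 15].

## 3 Algorithm

The direct approach is to flatten $P$ into a matrix of rank at most $k$ and apply a matrix estimator. This uses $\tilde O(\ell^{\lceil d/2\rceil})$ samples, however small $k$ is. One could instead compress each coordinate using its pairwise statistics. This already fails for four components, because three coordinates can satisfy a parity constraint while every pair is independent. Our algorithm combines the following three ideas.

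**Collision Compression.** Consider two samples that agree on $\rho-1$ coordinates. Their values at another coordinate $i$ are independent draws from the same conditional law. About $\ell^{\rho/2}$ samples produce about $\ell$ such collisions. Up to logarithmic factors, this is enough to estimate an $\ell\times\ell$ matrix of rank $k$, whose eigenvectors tell us which symbols of coordinate $i$ can be merged.

**Repeated Refinement.** The marginals on $\rho$ coordinates need not reveal all the structure. However, the cells of all the other coordinates take a number of values that does not depend on $\ell$. We can therefore require collisions to agree on these cells as well, and compress again. A determinant argument shows that $2kd$ rounds suffice.

**Short Interactions.** When refinement stops making progress, any structure that is still missing gives a pure interaction of order greater than $\rho$, for some reweighting of the $k$ components. The definition of $\rho$ excludes this. It remains to determine $r(k)$.

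**Theorem 1 (Order of Pure Interactions).** *For every $k$,*
$$\big\lfloor (k/6)^{2/3}\big\rfloor\le r(k)\le300\,k^{2/3}.$$
*Moreover $r(2)=r(3)=2$ and $r(4)=3$.*

Nonnegativity is essential for the upper bound. With signed weights, polynomial interpolation gives order $k-1$.

### 3.1 The Full Algorithm

Algorithm 1 calls a subroutine that partitions the alphabet of one variable with respect to two others. The subroutine is Algorithm 2 in the Appendix.

> **Algorithm 1: Learning the Mixture**
>
> 1. Input: samples from $P$ and a parameter $\eta$. Let each $\mathcal P_i^0$ be the partition of $[\ell]$ with one cell.
> 2. For $t=0,\dots,2kd-1$ and each $i\in[d]$:
>    - **Form views.** For each $S\ni i$ of size $\rho$, let $Y'$ consist of $\lfloor\rho/2\rfloor$ of the coordinates in $S\setminus\{i\}$. Let $Y$ consist of the remaining coordinates in $S\setminus\{i\}$ and the $\mathcal P^t_j$-cells of $X_j$ for all $j\notin S$.
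>    - **Compress.** For each such $S$, run Algorithm 2 on fresh samples of $(X_i,Y,Y')$.
>    - **Refine.** Let $\mathcal P_i^{t+1}$ be the common refinement of $\mathcal P_i^t$ and the resulting partitions.
> 3. From fresh samples, compute the empirical marginals $\hat q_i$ and the empirical law of the tuple of final cells.
> 4. Output the distribution $\hat P$ that draws a tuple $(C_1,\dots,C_d)$ from this law and then draws each $X_i$ independently from $\hat q_i(\cdot\mid C_i)$.

### 3.2 Pure Interactions beyond Large Alphabets

Rescale a pure interaction so that $|a_i|\le1/2$ and $\theta:=\mathbb E\,a_{[r]}>0$. If its points have weights $\pi_h$, then
$$\sum_h\pi_h\prod_{i=1}^r\big(1+a_i(h)x_i\big)=1+\theta x_1\cdots x_r.\tag{1}$$

**Application 1: Limited independence.** Every $r(k)$-wise independent mixture of $k$ products is a product distribution. Indeed, a distribution that is not a product has centered functions $v_i$ with $\mathbb E\prod_{i\in S}v_i(X_i)\neq0$ for some nonempty $S$. For minimal $S$, the functions $a_i(h)=p_{h,i}(v_i)$ form a pure interaction, so $|S|\le r(k)$. Equation (1) shows that the threshold is exact.

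**Application 2: Statistical queries on the hypercube.** Fix $k$, put $r=r(k)$, and let $d$ grow. By (1), each $P_S(x)=2^{-d}(1+\theta\prod_{i\in S}x_i)$ with $|S|=r$ is a mixture of $k$ products on $\{\pm1\}^d$. These distributions are pairwise at distance $\theta/2$.

Answer each query $f:\{\pm1\}^d\to[-1,1]$ by its mean under the uniform distribution. By Parseval's identity, this answer violates tolerance $\tau$ for at most $\tau^{-2}$ sets $S$. Learning to accuracy $\theta/5$ with probability $1/2$ thus requires at least $\tau^2\big(\tfrac12\binom dr-1\big)$ queries. So either the number of queries or $1/\tau$ is $d^{\Omega(k^{2/3})}$. As in [4], the accuracy depends only on $k$.

### 3.3 Performance Guarantees

The upper bound needs no condition on ranks, separation or mixing weights.

**Theorem 2 (Efficient Learning).** *There are constants $C',C$ depending only on $k$ and $d$ such that the following holds for all $\varepsilon\in(0,1/2)$. With $\eta=\varepsilon^{C'}$, Algorithm 1 uses at most*
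$$\varepsilon^{-C}\,\ell^{\rho/2}\log\ell$$
*samples and runs in time polynomial in $\ell$ and $1/\varepsilon$. With probability at least $0.9$, its output satisfies $d_{\rm TV}(P,\hat P)\le\varepsilon$.*

We do not compute $C$, and $\hat P$ may have more than $k$ components. When $\rho=2$ the exponent of $\ell$ is optimal, since learning one marginal takes $\Omega(\ell)$ samples. For larger $\rho$ we need the following standard conjecture, which is used only in Theorem 3.

**Assumption 1 (Noisy XOR).** For all fixed $r\ge3$, $\theta\in(0,1)$ and $c>0$, no polynomial-time algorithm with $O(n^{r/2-c})$ samples distinguishes $r$-XOR with bias $\theta$ from bias $0$ with success probability $0.8$ in both cases for all large $n$.

**Theorem 3 (Optimality).** *Suppose Assumption 1 holds and $\rho\ge3$. There is $\varepsilon=\varepsilon(k)>0$ such that, for every $c>0$, no polynomial-time algorithm learns all mixtures of $k$ products on $[\ell]^d$ to accuracy $\varepsilon$, with probability $0.9$, from $\ell^{\rho/2-c}$ samples.*

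## A Compressing One Coordinate

> **Algorithm 2: Collision Compression**
>
> 1. Input: $\eta\in(0,1/2)$ and samples of $(X,Y,Y')$, with alphabet sizes $\ell,b,b'$. Put $\kappa=10k^2/\eta$, $\xi=\kappa^{-6}$ and $n=\lceil100\,\xi^{-2}\ell\log(\ell/\eta)\rceil$. Increase $b$ if necessary so that $bb'\ge n$, and put $N=\sqrt{nbb'}$.
> 2. **Split.** Draw $b$ samples of $Y$, and split each symbol $y$ into $1+N_y$ equally likely pieces, where $N_y$ is its count. Do the same for $Y'$ with $b'$ independent samples. The *column* of a later sample is its pair of randomly chosen pieces.
> 3. **Collide.** Draw $\mathrm{Poisson}(N)$ samples. In each column with at least two samples, record the pair of $X$-values of the first two. Let $\hat W$ be the $\ell\times\ell$ matrix of pair counts divided by $n$. Repeat independently to get $\hat W'$.
> 4. **Normalize.** Put $m(a)=1/\ell+2\sum_{a'}\hat W'(a,a')$ and $\Lambda=\mathrm{diag}(m)$. Let $u_s$, $s\le\min\{k,\ell\}$, be orthonormal eigenvectors for the largest eigenvalues of $\hat G=\Lambda^{-1/2}\frac{\hat W+\hat W^\top}2\Lambda^{-1/2}$. Put $\sigma_s=\Lambda^{1/2}u_s$.
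> 5. **Partition.** Let $\hat q$ be the empirical law of $\lceil\ell\kappa^{20}\rceil$ fresh samples of $X$. Place $a$ in one exceptional cell if $\hat q(a)=0$ or $|\sigma_s(a)|>\kappa^3\hat q(a)$ for some $s$. Group the other symbols by the vector $\big(\lfloor\sigma_s(a)/(\xi\hat q(a))\rfloor\big)_s$.

## B Additional Notation

This notation is used in Section C.2. Fix a pure interaction of order $r\ge3$ on $k$ points, all of positive probability. The product $LL'$ of two spaces of functions is the span of the pointwise products. Put
$$V_j=\mathrm{span}\{1,a_j\},\qquad V_S=\mathrm{span}\{a_T:T\subseteq S\}.$$
We write $S+j$ for $S\cup\{j\}$ when $j\notin S$.

For $S\ne[r]$ and $f\in V_S$, define
$$\phi_S(f)=\mathbb E[f\,a_{[r]\setminus S}]\,/\,\mathbb E\,a_{[r]}.$$
Then $\phi_S(a_S)=1$, and $\phi_S(a_T)=0$ for $T\subsetneq S$. Thus $\phi_S$ reads off the coefficient of $a_S$.

For $i\notin S$, let $B_i(S)=V_{S+i}/V_S$. Multiplication by an element of $V_j$ induces a map $B_i(S)\to B_i(S+j)$. We call $j$ *tame for $(S,i)$* if multiplication by $a_j-c$ is onto for some real $c$. Equivalently,
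$$V_{S+i+j}=(a_j-c)V_{S+i}+V_{S+j}.\tag{2}$$
Multiplying (2) by further spaces $V_{j'}$ shows that it still holds, with the same $c$, when $S$ is enlarged.

## C Main Lemmas

### C.1 Construction Lemma

**Lemma 1.** *For every $r\ge1$ there is a pure interaction of order $r$ on at most $6r^{3/2}$ points.*

*Proof.* Let $e=\lceil\sqrt r\rceil$ and $g(y)=\sum_{s=1}^e1/(y-s)$. In the $(x,y)$-plane, consider the curve $x=g(y)$ and the $e$ lines $x=y+s$, $s\in[e]$. The function $g(y)-y$ decreases from $+\infty$ to $-\infty$ on each of $e+1$ intervals. So the lines meet the curve at $e(e+1)>r$ points, with distinct values of $y$.

Choose distinct reals $p_1,\dots,p_r$ that avoid $0,1,\dots,e$ and the $x$-coordinates of these crossings. Let $\Omega$ be the union of the curve and the lines, without the points where $x\in\{p_1,\dots,p_r\}$. On $\Omega$ define
$$a_i=\frac y{x-p_i},\qquad\mathcal F=\mathrm{span}\{a_S:S\ne\emptyset\}.$$

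(1) *Dimension.* On each line, $F\in\mathcal F$ is a rational function of $y$. It has at most simple poles at $r$ fixed real points, is bounded at infinity, and vanishes at $y=0$.

For each $i$, the equation $g(y)=p_i$ has $e$ distinct real solutions. The numerator of $g-p_i$ has degree $e$, so these are all its zeros and they are simple. Different $i$ give disjoint sets of solutions. Hence on the curve $F$ has at most simple poles at $re$ fixed real points, and is $O(|y|^r)$ at infinity. Therefore
$$\dim\mathcal F\le er+(re+r+1)\le6r^{3/2}.$$

(2) *No nonzero $F\in\mathcal F$ is nonnegative.* A function changes sign at a simple real pole. So a nonnegative $F$ has no finite poles on the lines or on the curve. It is constant on each line, and hence zero there. On the curve it is a polynomial in $y$ of degree at most $r$ that vanishes at more than $r$ crossings. Thus $F=0$.

(3) *Conclusion.* On the curve, $a_S$ grows exactly like $|y|^{|S|}$. So there is a linear functional $\phi$ on $\mathcal F$ that equals $1$ on $a_{[r]}$ and $0$ on the other $a_S$.

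By step (2), the convex cone generated by the point evaluations lies in no closed half-space through the origin. It is therefore all of $\mathcal F^*$. By Carathéodory's theorem for cones, $\phi$ is a positive combination of at most $\dim\mathcal F$ evaluations. Normalizing the weights gives the lemma. ∎

### C.2 Short Interaction Lemmas

Positivity makes the spaces $V_S$ orthogonal modulo constants for disjoint sets $S$. We show that after adding a suitable set of $O(k/r)$ indices, such spaces share $\Omega(r)$ dimensions. Adding these indices contributes only $O((k/r)^2)$ dimensions, which forces $r^3=O(k^2)$.

**Lemma 2 (Orthogonality).** *If $S,T$ are disjoint and $S\cup T\ne[r]$, then $V_S\cap V_T$ consists of the constants. If $S_1,\dots,S_m$ are disjoint and nonempty with $m\ge3$, then $\sum_j(\dim V_{S_j}-1)\le k-1$. In particular, $r<k$.*

*Proof.* Expanding in monomials gives $\mathbb E[fg]=\mathbb Ef\,\mathbb Eg$ for $f\in V_S$ and $g\in V_T$. So the mean-zero parts of the two spaces are orthogonal. This gives the first two claims. For the last, take the $S_j$ to be singletons. ∎

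**Lemma 3.** *Let $i\notin D$. At most $\dim B_i(D)$ indices $j\in D$ fail to be tame for $(D\setminus\{j\},i)$.*

*Proof.* Let $j_1,\dots,j_t$ be the failing indices. For $c\in\mathbb R^t$ and $0\le p\le t$, let $Y_p(c)$ be the image in $B_i(D)$ of
$$a_i\prod_{s\le p}(a_{j_s}-c_s)\;V_{D\setminus\{j_1,\dots,j_p\}}.$$
These spaces decrease with $p$, and $Y_0=B_i(D)$. Their dimensions take their maximum values $d_0,\dots,d_t$ simultaneously on a nonempty Zariski open set $\mathcal O\subseteq\mathbb R^t$.

Fix $p\ge1$ and a value of $c_p$ that occurs in $\mathcal O$. Since $j_p$ is not tame, some nonzero functional $\lambda$ on $B_i(D)$ vanishes on the image of $a_i(a_{j_p}-c_p)V_{D\setminus\{j_p\}}$. It therefore vanishes on $Y_p(c)$, whatever the other coordinates of $c$ are.

As those coordinates vary, the spaces $Y_{p-1}(c)$ span $B_i(D)$. So $\lambda$ is nonzero on $Y_{p-1}(c)$ for a nonempty Zariski open set of them. This set meets our slice of $\mathcal O$. Hence $d_p<d_{p-1}$ for every $p$, and $t\le d_0$. ∎

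A *block* is a triple $(A,i,J)$, with $A$, $\{i\}$ and $J$ disjoint subsets of $[r]$, such that:

- (a) every $j\in J$ is tame for $(A,i)$;
- (b) $i$ is tame for $(A,j)$ for every $j\in J$;
- (c) $\dim B_i(A\cup G)=\dim B_i(A)$ for every $G\subseteq J$ with $|G|\le2$.

**Lemma 4 (Existence of Blocks).** *Let $e=\lceil k/r\rceil$ and suppose $r\ge10^7e$. Every $R\subseteq[r]$ with $|R|\ge0.99r$ contains a block with $|A|\le5000e$ and $|J|\ge0.9r$.*

*Proof.* Put $\alpha=2000e$. Let $\Delta(s)$ be the mean of $\dim B_i(D)$ over a uniform $s$-subset $D\subseteq R$ and a uniform $i\in R\setminus D$. The set $R$ contains at least $r/(4\alpha)\ge3$ disjoint sets of size $2\alpha$. Applying Lemma 2 to a random such family gives
$$\sum_{s<2\alpha}\Delta(s)=\mathbb E_{|D|=2\alpha}[\dim V_D-1]\le4\alpha e.$$
So some $s\in[\alpha,2\alpha)$ has $\Delta(s-1)+\Delta(s)\le8e$.

Choose $A\subseteq R$ of size $s-1$ and distinct $i,j\in R\setminus A$ uniformly. By Lemma 3, $j$ fails to be tame for $(A,i)$ with probability at most $\Delta(s)/s\le1/250$. The same holds with $i$ and $j$ exchanged.

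By Markov's inequality, the fraction of $j$ failing either test exceeds $1/25$ with probability at most $1/5$. Also $\dim B_i(A)>16e$ with probability at most $1/2$. Fix $(A,i)$ avoiding both events, and let $J$ be the set of indices that pass both tests.

While some $G\subseteq J$ with $|G|\le2$ has $\dim B_i(A\cup G)<\dim B_i(A)$, move $G$ from $J$ to $A$. This preserves (a) and (b), and moves at most $32e$ indices in total. By (a), adding indices from $J$ never increases the dimension, so (c) holds at the end. Finally, $|A|\le4032e$ and $|J|\ge0.96(0.99r-4000e)-32e\ge0.9r$. ∎

**Lemma 5 (Common Subspace).** *Let $(A,i,J)$ be a block, and let $1\le t\le|J|$ with $|A|+t+1<r$. There is a space $L$ of dimension at least $t+1$ such that $L\subseteq V_{A\cup S}$ for every $S\subseteq J$ of size $t$.*

*Proof.* Define an increasing sequence of spaces by
$$L_0=V_A,\qquad L_{s+1}=\bigcap_{j\in J}L_sV_j .$$
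By induction, $L_s\subseteq V_{A\cup S}$ for every $s$-subset $S$ of $J$. It suffices to show that the first $t$ steps are strict. We do this by constructing a subspace of $\bigcup_sL_s$ that lies in no such $V_{A\cup S}$ with $|S|<t$. Write $x=a_i$.

(1) *Formal powers of $x$.* For $D\not\ni i$, put $U_D=\{g\in V_D:xg\in V_D\}$. Let $V_D[Z]$ be the polynomials in a formal variable $Z$ with coefficients in $V_D$. Let $N_D$ be the $\mathbb R[Z]$-submodule generated by the elements $gZ-xg$ with $g\in U_D$. Put
$$M_D=V_D[Z]/N_D,\qquad Q_D=V_D[Z]/(N_D+V_D).$$
Substituting $Z=x$ gives a well-defined map $\mathrm{ev}$ from $M_D$ to functions on the probability space.

Let $Q_D^n\subseteq Q_D$ be the image of the polynomials of degree at most $n$, so $Q^0_D=0$. Every element of $N_D$ has the form $\sum_pZ^p(g_pZ-xg_p)$ with $g_p\in U_D$. Hence the leading coefficients of $N_D+V_D$ in any degree $n\ge1$ are exactly the nonzero elements of $U_D$. It follows that
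$$Q^n_D/Q_D^{n-1}\cong V_D/U_D\cong B_i(D),\qquad gZ^n\mapsto xg .$$
Multiplying coefficients by $y\in V_j$ gives maps $M_D\to M_{D+j}$ and $Q_D\to Q_{D+j}$. On each of the quotients above, this is multiplication by $y$ from $B_i(D)$ to $B_i(D+j)$.

(2) *Commuting operators.* For $j\in J$, let $y_j=a_j-c_j$ witness (a). By (a) and (c), multiplication by $y_j$ is a bijection $B_i(A)\to B_i(A+j)$. By step (1), it is a bijection $Q^n_A\to Q^n_{A+j}$ for every $n$. Likewise $y_jy_{j'}$ is a bijection $Q_A\to Q_{A+j+j'}$ for distinct $j,j'\in J$.

Let $\iota$ denote multiplication by $1$, and define $\beta_j:Q_A\to Q_A$ by $y_j\beta_j=\iota$. These operators preserve each finite-dimensional space $Q_A^n$. They commute, because $y_jy_{j'}\beta_j\beta_{j'}$ and $y_jy_{j'}\beta_{j'}\beta_j$ both equal $\iota:Q_A\to Q_{A+j+j'}$. If $m,m'\in M_A$ have classes satisfying $[m']=\beta_j[m]$, then
$$\mathrm{ev}(m)-y_j\,\mathrm{ev}(m')\in V_{A+j}.\tag{3}$$

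(3) *Each $\beta_j$ is onto.* By (b), there is a $c$ such that every $g\in V_{A+j}$ can be written as $g=v+(x-c)g'$ with $v\in V_A$ and $g'\in V_{A+j}$. This equation forces $g'\in U_{A+j}$, so $g=v+(Z-c)g'$ in $M_{A+j}$.

Thus $Z-c$ acts surjectively on the finitely generated $\mathbb R[Z]$-module $M_{A+j}/\iota M_A$. This module has no free part, so it is finite-dimensional over $\mathbb R$. The same is then true of its quotient $Q_{A+j}/\iota Q_A$.

The shift $f(Z)\mapsto(f(Z)-f(0))/Z$ preserves $N_D+V_D$, so it acts on $Q_D$. It is onto, it commutes with $\iota$, and every element is killed by some power of it. On the finite-dimensional space $Q_{A+j}/\iota Q_A$ it is therefore both onto and nilpotent. This space must be zero, so $\beta_j$ is onto.

(4) *The common nilpotent part.* Let $K_n\subseteq Q_A$ consist of the elements killed by every product of $n$ of the $\beta_j$, with repetitions allowed. Put $K=\bigcup_nK_n$. The Fitting decomposition for commuting operators, applied to each $Q_A^n$, gives an invariant decomposition $Q_A=K\oplus K'$. It restricts to a decomposition of each $Q_A^n$, and $K'\cap Q^n_A\subseteq\sum_j\beta_jQ_A^n$. By step (3), each $\beta_j$ maps $K$ onto $K$.

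Put $\mathcal T_n=\{\mathrm{ev}(m):m\in M_A,\ [m]\in K_n\}$ and $\mathcal T=\bigcup_n\mathcal T_n$. Then $\mathcal T_0=V_A$, and equation (3) gives $\mathcal T_{n+1}\subseteq\mathcal T_nV_j$ for every $j\in J$. Hence
$$\mathcal T_n\subseteq L_n\quad\text{for all }n.\tag{4}$$
Since $\beta_jK=K$, equation (3) also gives $\mathcal TV_j\subseteq\mathcal T+V_{A+j}$. By induction,
$$\mathcal TV_S\subseteq\mathcal T+V_{A\cup S}\quad\text{for all }S\subseteq J.\tag{5}$$

(5) *The sequence cannot stop early.* The functional $\phi_{A+i}$ is well defined and nonzero on $Q_A^1\cong V_{A+i}/V_A$. Apply $\phi_{A+i+j}$ to equation (3), with $m$ and $m'$ of degree at most one. This shows that $\phi_{A+i}$ vanishes on each $\beta_jQ_A^1$, and so on $K'\cap Q_A^1$. It is therefore nonzero on $K\cap Q^1_A$. That is, some $u\in\mathcal T\cap V_{A+i}$ has $\phi_{A+i}(u)\ne0$.

Suppose $L_{s+1}=L_s$ for some $s<t$. The sequence is then constant from $s$ on. Take any $s$-subset $S\subseteq J$. By (4), $\mathcal T\subseteq L_s\subseteq V_{A\cup S}$. By (5), $ua_S\in V_{A\cup S}$. But $\phi_{A\cup S\cup\{i\}}$ vanishes on $V_{A\cup S}$, while its value on $ua_S$ is $\phi_{A+i}(u)\ne0$. This is a contradiction, so $L=L_t$ has dimension at least $t+1$. ∎

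**Proof of Theorem 1.** The lower bound is Lemma 1. For the upper bound we may assume $r\ge3$. Put $e=\lceil k/r\rceil\le2k/r$. If $r<10^7e$, then $r^2<2\cdot10^7k$. Since $r<k$, this gives $r^3<2\cdot10^7k^2$.

Otherwise, put $M=\lfloor r/(5\cdot10^5e)\rfloor\ge r/(10^6e)$. Apply Lemma 4 repeatedly to get blocks $(A_m,i_m,J_m)$, $m\le M$, with disjoint sets $A_m$. This is possible because these sets use at most $0.01r$ indices in total. Split the remaining indices into sets $S_0,T_0$ of size at least $0.49r$. Each of them meets every $J_m$ in at least $0.39r\ge t:=\lceil r/3\rceil$ indices.

Add $A_1,A_2,\dots$ to $T_0$ in order. All dimensions are at most $k$. So for some $m$, the set $T=T_0\cup A_1\cup\dots\cup A_{m-1}$ satisfies
$$\dim V_{T\cup A_m}-\dim V_T\le k/M.$$
Let $L$ be the space that Lemma 5 gives for this block, and choose $S\subseteq S_0\cap J_m$ of size $t$. Then $L$ lies in both $V_{A_m\cup S}$ and $V_{A_m\cup T}$.

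The sets $A_m\cup S$ and $T$ are disjoint and omit part of $S_0$. By Lemma 2, $L\cap V_T$ contains only constants. Therefore
$$r/3\le\dim L-1\le k/M\le2\cdot10^6k^2/r^2 .$$
In both cases $r\le300k^{2/3}$.

Finally, order $r\ge3$ requires $k>r$. Order $2$ is attained by two copies of one uniform sign. Order $3$ is attained by two independent uniform signs and their product. ∎

### C.3 Stability Lemma

**Lemma 6.** *There is $C_1=C_1(k,d)$ with the following property. Let $\pi\in[0,1]^k$, let $a_1,\dots,a_d\in[-1,1]^k$, and let $\emptyset\ne S\subseteq[d]$. If $|\sum_h\pi_ha_T(h)|\le\delta$ for every $T\subseteq[d]$ with $1\le|T\cap S|\le\rho$, then $|\sum_h\pi_ha_{[d]}(h)|\le C_1\delta^{1/C_1}$.*

*Proof.* By the Łojasiewicz inequality (Theorem 5), it suffices to treat $\delta=0$. For $t_j\in[-1,1]$, put
$$w_h=\pi_h\prod_{j\notin S}(1+t_ja_j(h))\ge0.$$
Then $\sum_hw_ha_T(h)=0$ for all $T\subseteq S$ with $1\le|T|\le\rho$.

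Suppose $\sum_hw_ha_S(h)\ne0$, and take a minimal nonempty $T\subseteq S$ with nonzero moment. After normalizing $w$, it gives a pure interaction on at most $k$ points. Hence $|T|\le\min\{d,r(k)\}=\rho$, a contradiction. So $\sum_hw_ha_S(h)$ is the zero polynomial in the $t_j$. Its coefficient of $\prod_{j\notin S}t_j$ is $\sum_h\pi_ha_{[d]}(h)$. ∎

## D Finite Sample Guarantees

**Lemma 7.** *Let $X,Y,Y'$ be independent given a hidden variable with $k$ values. With probability at least $1-\eta$, Algorithm 2 uses*
$$(k/\eta)^{O(1)}\big(\sqrt{\ell bb'}+\ell+b+b'\big)\log\ell$$
*samples and returns a partition with $(k/\eta)^{O(k)}$ cells, such that every residual $v$ satisfies*
$$\sum_{y,y'}\big|\mathbb E\big[v(X)\mathbf 1\{Y=y,Y'=y'\}\big]\big|\le\eta.\tag{6}$$

*Proof.* The bound on the number of cells follows from the parameters. So does the sample bound, unless a Poisson draw exceeds $2N$, which has probability at most $\eta/10$. Each of the five further events used below also fails with probability at most $\eta/10$.

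(1) *Splitting.* There are at most $4bb'$ columns. Let $\mu_c$ be the probability of column $c$, and let $\mu_{h,c}$ be the contribution of component $h$. If $g_h,g'_h$ are the conditional laws of $Y,Y'$, then
$$\sum_c\mu_{h,c}^2=\Big(\sum_y\frac{\pi_hg_h(y)^2}{1+N_y}\Big)\Big(\sum_{y'}\frac{\pi_hg'_h(y')^2}{1+N'_{y'}}\Big).$$
We have $\pi_hg_h(y)\le\Pr(Y=y)$ and $\mathbb E[1/(1+N_y)]\le1/(b\Pr(Y=y))$. So the two independent factors have means at most $1/b$ and $1/b'$. By Cauchy–Schwarz, $\mathbb E\sum_c\mu_c^2\le k^2/(bb')$. By Markov's inequality, we may condition on $\sum_c\mu_c^2\le\kappa/(bb')$.

(2) *The collision matrix.* Let $p_c$ be the law of $X$ given column $c$, and let $w_c=\Pr(\mathrm{Poisson}(N\mu_c)\ge2)$. Then
$$\tfrac16\min\{N^2\mu_c^2,1\}\le w_c\le\tfrac12N^2\mu_c^2,\qquad W:=\mathbb E\hat W=\frac1n\sum_cw_c\,p_cp_c^\top .$$
The matrix $W$ is positive semidefinite and has rank at most $k$. Its entries are nonnegative and sum to at most $\kappa/2$. The left side of (6) equals $\sum_c\mu_c|p_c(v)|$. By Cauchy–Schwarz,
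$$\Big(\sum_c\mu_c|p_c(v)|\Big)^2\le n\,v^\top Wv\cdot6\Big(\frac{4bb'}{N^2}+\sum_c\mu_c^2\Big)\le30\kappa\,v^\top Wv.\tag{7}$$

(3) *Concentration.* Under Poisson sampling, different columns are independent. Let $\omega(a)$ be the row sums of $W$. A Chernoff bound for the rows with $\omega(a)\ge1/\ell$ gives $m\ge\omega$, except with probability $\ell e^{-n/(8\ell)}$. Markov's inequality gives $\sum_am(a)\le1+10\kappa/\eta\le2\kappa^2$.

Condition on such an $m$, and put $G=\Lambda^{-1/2}W\Lambda^{-1/2}$. Since $m\ge\omega$, we have $\|G\|\le1$. The matrix $\Lambda^{-1/2}\hat W\Lambda^{-1/2}$ is a sum of independent terms $Z_c$, one per column, with $\|Z_c\|\le\ell/n$. Moreover,
$$\sum_c\mathbb E\,Z_cZ_c^\top\preceq\frac\ell n\,\mathrm{diag}(\omega/m)\preceq\frac\ell nI,$$
and the same holds for $Z_c^\top Z_c$. Theorem 4, applied to the centered terms, gives $\|\hat G-G\|\le\xi$.

Finally, let $q$ be the law of $X$. Since $\mathbb E\|\hat q-q\|_1\le\kappa^{-10}$, we may assume $\|\hat q-q\|_1\le\kappa^{-9}$.

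(4) *Residual functions.* We have $\|\sigma_s\|_1\le(\sum_am(a))^{1/2}\le2\kappa$. So the exceptional cell has $q$-mass at most $2k\kappa^{-2}+\kappa^{-9}\le\eta/2$, and it contributes at most this much to (6).

Now let $v$ be residual and zero on that cell. On every other cell, $\sigma_s/\hat q$ is within $\xi$ of a constant of absolute value at most $2\kappa^3$. Hence
$$|\sigma_s^\top v|\le\xi+2\kappa^3\|\hat q-q\|_1\le3\xi .$$
By Weyl's inequality, all eigenvalues of $\hat G$ are at most $2$, and all but the largest $k$ are at most $\xi$. Since $\|\Lambda^{1/2}v\|_2^2\le2\kappa^2$,
$$v^\top Wv\le2\sum_s(\sigma_s^\top v)^2+4\xi\kappa^2\le5\xi\kappa^2.$$
By (7), $v$ contributes at most $(150\kappa^{-3})^{1/2}\le\eta/2$. ∎

## E Combining the Steps: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Algorithm 1 makes at most $2kd^22^d$ calls to Algorithm 2. In each call, the three views depend on disjoint coordinates, so Lemma 7 applies. For large $C'$, all calls succeed with probability at least $0.95$. We condition on this event.

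The number $\Gamma$ of tuples of cells is at most $\eta^{-O_{k,d}(1)}$. In each call, $bb'\le\Gamma\ell^{\rho-1}$ and $b,b'\le\Gamma\ell^{\rho/2}$. This gives the stated sample and time bounds for the loop.

(1) *A round with little progress.* Let $\mathbb B$ be the unit $\ell_1$ ball in $\mathbb R^k$, and put
$$E_i^t=\big\{(\pi_hp_{h,i}(v))_{h\in[k]}:v\text{ residual for }\mathcal P_i^t\big\}+\eta\mathbb B .$$
These sets decrease with $t$ and lie between $\eta\mathbb B$ and $2\mathbb B$. Let $D_i^t$ be the largest absolute determinant of $k$ vectors in $E_i^t$. Then $\eta^k\le D_i^t\le2^k$. As there are $2kd$ rounds, some $t$ satisfies $D_i^t\le(2/\eta)^{1/2}D_i^{t+1}$ for all $i$.

Fix a call for coordinate $i$ in this round. Let $\nu_h$ be the law of $(Y,Y')$ in component $h$, and consider the seminorm
$$\|z\|_*=\Big\|\sum_hz_h\nu_h\Big\|_1\le\|z\|_1 .$$
By (6), it is at most $2\eta$ on $E_i^{t+1}$. Take a basis in $E_i^{t+1}$ that attains $D_i^{t+1}$. By Cramer's rule, every vector of $E_i^t$ has coordinates of absolute value at most $(2/\eta)^{1/2}$ in this basis. So the seminorm is at most $\delta:=3k\sqrt\eta$ on $E_i^t$. Consequently
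$$|\mathbb E[v(X_i)\psi]|\le\delta\tag{8}$$
whenever $v$ is residual for $\mathcal P_i^t$, and $\psi\in[-1,1]$ depends only on at most $\rho-1$ other coordinates and on the round-$t$ cells of the coordinates other than $i$.

(2) *The projection is accurate.* Let $\Pi_i$ be the kernels of round $t$, and put $\Pi=\bigotimes_i\Pi_i$. Then $P-\Pi P=\sum_{S\ne\emptyset}P_S$, where
$$P_S=\sum_h\pi_h\bigotimes_{i\in S}(p_{h,i}-\Pi_ip_{h,i})\otimes\bigotimes_{j\notin S}\Pi_jp_{h,j}.$$

Take any functions $v_i:[\ell]\to[-1,1]$, and let $\bar v_i$ be the conditional mean of $v_i$ on the cells. Put $a_i(h)=p_{h,i}(v_i-\bar v_i)/2$ for $i\in S$, and $a_j(h)=p_{h,j}(\bar v_j)$ for $j\notin S$. The functions $(v_i-\bar v_i)/2$ are residual, so (8) gives the hypothesis of Lemma 6. Hence
$$|\langle P_S,v_1\otimes\cdots\otimes v_d\rangle|\le2^dC_1\delta^{1/C_1}.$$

In each mode, $P_S$ lies in a subspace of dimension at most $k$. Expanding in the bases of Theorem 6 bounds $\|P_S\|_1$ by $k^d$ times this quantity. Thus
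$$\|P-\Pi P\|_1\le(4k)^dC_1\delta^{1/C_1}.$$
The final product kernel $\Pi'$ is an $\ell_1$ contraction with $\Pi'\Pi=\Pi$. So $\|P-\Pi'P\|_1\le2\|P-\Pi P\|_1\le\varepsilon$ when $C'$ is large.

(3) *Estimating the projection.* The distance $\|\hat P-\Pi'P\|_1$ is at most the $\ell_1$ error in the law of the cell tuple plus $2\sum_i\|\hat q_i-q_i\|_1$. With $O((\Gamma+d^2\ell)/\varepsilon^2)$ samples, this is at most $\varepsilon$ with probability $0.95$. Hence $d_{\rm TV}(P,\hat P)\le\varepsilon$ with probability at least $0.9$. ∎

**Proof of Theorem 3.** Take a pure interaction of order $\rho$ on at most $k$ points, scaled as in (1), with $\theta\in(0,1)$. Use the alphabet $[n]\times\{\pm1\}$, so $\ell=2n$.

Given a $\rho$-XOR sample with indices $j_1,\dots,j_\rho$, draw signs $s_1,\dots,s_\rho$ uniformly subject to their product being the label. Set $X_i=(j_i,s_i)$ for $i\le\rho$, and make the other coordinates constant. With bias $0$, the result has a product law $P_0$ that is uniform on the first $\rho$ coordinates. With bias $\theta$, equation (1) shows that its law is
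$$P_\sigma=\frac{1+\theta\prod_is_i\sigma_{j_i}}{(2n)^\rho}=\sum_h\pi_h\prod_{i=1}^\rho\frac{1+a_i(h)s_i\sigma_{j_i}}{2n}.$$
This is a mixture of $k$ products at distance $\theta/2$ from $P_0$.

Run the learner with $\varepsilon\le\theta/6$. With probability $0.9$, its output is within $\theta/6$ of $P_0$ in the first case, and at distance at least $\theta/3$ in the second. The domain has polynomial size, so sampling from the output lets us estimate this distance in polynomial time. A learner using $\ell^{\rho/2-c}$ samples therefore contradicts Assumption 1. Taking the smallest $\theta$ over the orders $3,\dots,r(k)$ makes $\varepsilon$ depend only on $k$. ∎

## F Standard Tools

**Theorem 4 (Matrix Bernstein [18]).** *Let $Z_c$ be independent mean-zero $\ell\times\ell$ matrices with $\|Z_c\|\le R$. Suppose $\|\sum_c\mathbb EZ_cZ_c^\top\|$ and $\|\sum_c\mathbb EZ_c^\top Z_c\|$ are at most $s^2$. Then*
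$$\Pr\Big(\Big\|\sum_cZ_c\Big\|\ge t\Big)\le2\ell\exp\Big(-\frac{t^2/2}{s^2+Rt/3}\Big).$$

**Theorem 5 (Łojasiewicz [3]).** *Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose $g=0$ wherever $f=0$. Then $|g|\le C|f|^{1/C}$ for some $C\ge1$.*

**Theorem 6 (Auerbach's Lemma with Hahn–Banach).** *Every subspace of $\mathbb R^\ell$ has a basis $e_1,e_2,\dots$ with $\|e_s\|_1=1$ for which there are vectors $v_1,v_2,\ldots\in[-1,1]^\ell$ with $v_s^\top e_{s'}=\mathbf 1\{s=s'\}$.*
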